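# The exact noise tolerance of the self-adaptive relaxed inertial Tseng method

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the relaxed inertial Tseng method with self-adaptive step sizes for a solvable inclusion $0\in(A+B)x$ in a separable real Hilbert space, where $A$ is monotone and Lipschitz continuous and $B$ is maximal monotone. The inertial factors satisfy a condition of Dong's type, and the relaxation factors stay away from zero. The resolvent is exact, but the two values of $A$ used in iteration $n$ carry errors of norm at most $\delta_n$ and $\epsilon_n$. The second error has mean zero given the first error and the past. We prove that almost sure weak convergence to a solution is guaranteed if and only if $\delta_n\to0$, $\{\epsilon_n\}$ is bounded, and $\liminf_n \#\{k\le n:\epsilon_k>c\}/\log n=0$ for every $c>0$. In particular, the errors may vanish arbitrarily slowly. No prescribed sequence of step sizes gives the same scheme this property. We also find the sharp residual level reached under persistent noise. For unbiased sampling with exponential tails, independent batches of any size growing faster than $\log n$ suffice, whereas batches of size $O(\log n)$ can fail.

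**Keywords** Monotone inclusion problem · Relaxed inertial method · Self-adaptive step size · Stochastic errors · Weak convergence

**Mathematics Subject Classification** 47H05 · 47J25 · 62L20 · 65K15

## 1 Introduction

Throughout, $H$ is a separable real Hilbert space. An operator $B:H\to2^H$ is *monotone* if $\langle u-v,x-y\rangle\ge0$ whenever $u\in Bx$ and $v\in By$, and *maximal monotone* if it also has no proper monotone extension. In the latter case the resolvent $J^B_\lambda=(I+\lambda B)^{-1}$, $\lambda>0$, is a nonexpansive map of $H$ into itself. Given such a $B$ and a monotone, $L$-Lipschitz continuous operator $A:H\to H$, the monotone inclusion problem reads

$$\text{find } x\in H \text{ such that } 0\in(A+B)x. \tag{1.1}$$

We write $\Omega$ for its solution set. For $\eta>0$, the set of approximate solutions is

$$\Omega_\eta=\{x\in H:\ \|m\|\le\eta\ \text{ for some } m\in(A+B)x\}.$$

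Tseng [22] solved (1.1) by the iteration

$$y_n=J^B_\lambda(x_n-\lambda Ax_n),\qquad x_{n+1}=y_n+\lambda(Ax_n-Ay_n),\qquad 0<\lambda<1/L. \tag{1.2}$$

Following work on inertia and relaxation for other splitting methods [1, 2], Boţ, Sedlmayer and Vuong [6] applied a relaxed step of this kind at the extrapolated point $w_n=x_n+\theta_n(x_n-x_{n-1})$. Mzimela, Izuchukwu, Mebawondu and Narain [16] proved weak convergence of that scheme under inertial bounds, modelled on those of Dong [10], that are computed from the relaxation factors alone. Both papers avoid knowledge of $L$ by the rule (see also [23])

$$\lambda_{n+1}=\min\left\{\lambda_n,\ \frac{\mu\|w_n-y_n\|}{\|Aw_n-Ay_n\|}\right\},\qquad \mu\in(0,1). \tag{1.3}$$

Their proofs rest on the bound $\lambda_n\ge\min\{\lambda_1,\mu/L\}$; see [16, Remark 3.4].

This bound is lost as soon as $A$ is evaluated inexactly. The quotient in (1.3) compares two small quantities, and a step size that has been reduced by noise never recovers. We therefore ask: *which errors in the values of $A$ can the self-adaptive method tolerate?*

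For step sizes chosen with knowledge of $L$, the standard answers involve summability. Briceño-Arias and Combettes [7, Theorem 2.5] allow absolutely summable errors in (1.2). When $A$ is estimated from batches of $N_n$ samples, almost sure convergence is known under

$$\sum_{n=1}^\infty \frac1{N_n}<\infty. \tag{1.4}$$

This was shown for the extragradient method in [13], for Tseng's method in [5], and for the relaxed inertial Tseng method in Hilbert spaces by Cui, Shanbhag, Staudigl and Vuong [9], whose setting is the closest to ours. Le, Mordukhovich and Théra [15] treat nonsummable errors by passing to a regularized inclusion. Persistent noise can be handled by changing the algorithm, for instance by using two step sizes on different scales in unconstrained problems [12], a bias correction [18], or averaging of the iterates [3]. Here we keep the method and the rule (1.3).

We find that the collapse of the step sizes protects the method, and that summability can be dropped. Under the assumptions of Sect. 3, which include an exact resolvent and a second error that is conditionally centred up to a summable part, we prove the following.

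1. The iterates converge weakly to a solution, almost surely, if the errors tend to zero at any rate. Under persistent errors of sizes $\delta$ and $\epsilon$, they approach $\Omega_\eta$ for every $\eta>\delta+(\delta+\epsilon)/\mu$. This level is sharp (Theorem 4.5 and Example 5.1).
2. For centred second errors, we characterize the sequences of error bounds that guarantee convergence (Theorem 4.7). For example, unit errors in the second evaluation are harmless at the times $k!$, but can destroy convergence at the times $2^k$.
3. If (1.3) is replaced by any prescribed sequence of step sizes, the scheme fails for some problem and some centred errors tending to zero (Proposition 4.8).
4. With independent unbiased batches, (1.4) can be replaced by $N_n/\log n\to\infty$ if the noise has exponential tails, and by $\sum N_n^{1-q}<\infty$ if it has a moment of order $q>1$. The scales $\log n$ and $n^{1/(q-1)}$ are sharp (Corollary 4.9 and Example 5.2).

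Reducing the step when noise becomes visible is an idea that goes back to Kesten [14]. Our results show that (1.3), which was designed for another purpose, does this at a suitable speed.

Section 2 collects the tools that we need, and Sect. 3 states the method with errors. Section 4 contains the convergence theorem and its converse. Section 5 gives examples showing the limits of the results, and Sect. 6 concludes.

## 2 Preliminaries

We abbreviate "almost surely" to a.s. For $x,y\in H$ and $\alpha\in\mathbb R$,

$$\|\alpha x+(1-\alpha)y\|^2=\alpha\|x\|^2+(1-\alpha)\|y\|^2-\alpha(1-\alpha)\|x-y\|^2. \tag{2.1}$$

For a sequence of numbers $\alpha_n\ge0$, define

$$\Lambda(\{\alpha_n\})=\inf\Big\{c>0:\ \liminf_{n\to\infty}\frac{\#\{k\le n:\alpha_k>c\}}{\log n}=0\Big\}. \tag{2.2}$$

This is an upper limit that ignores very sparse sets of indices. Clearly $\Lambda(\{\alpha_n\})\le\limsup\alpha_n$.

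**Lemma 2.1** [17] *Let $\emptyset\ne\mathcal C\subset H$. If $\|x_n-p\|$ converges for each $p\in\mathcal C$ and all weak sequential cluster points of $\{x_n\}$ lie in $\mathcal C$, then $\{x_n\}$ converges weakly to a point of $\mathcal C$.*

**Lemma 2.2** [4] *For $A$ and $B$ as in (1.1), the operator $M:=A+B$ is maximal monotone.*

**Lemma 2.3** *Let $\{\mathcal F_n\}$ be a filtration. Let $\zeta_n'$ be $\mathcal F_{n+1}$-measurable random vectors, bounded by one deterministic constant, with $\mathbb E[\zeta_n'\mid\mathcal F_n]=0$. Let $f_n$ be $\mathcal F_n$-measurable with $\sup_n\|f_n\|<\infty$ a.s., and put $D_n=\langle\zeta_n',f_n\rangle$. Then $\sum D_n$ converges a.s. on each of the following events:*

*(a) the partial sums of $\sum D_n$ are bounded below;*

*(b) $\sum D_n^2<\infty$.*

*Proof* By considering $f_n\mathbf 1_{\{\|f_n\|\le k\}}$ for $k=1,2,\dots$, we may assume that the $D_n$ are uniformly bounded. A martingale with bounded increments a.s. either converges or is unbounded in both directions [11, Sect. 4.3]. This gives (a).

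On the event in (b), the martingale with increments $\mathbb E[D_n^2\mid\mathcal F_n]-D_n^2$ is bounded below, so it converges. Hence $\sum\mathbb E[D_n^2\mid\mathcal F_n]<\infty$ a.s. on that event, which implies the convergence of $\sum D_n$ there [11, Sect. 4.5]. □

The next lemma states the Bernstein and Rosenthal inequalities in $H$. It is used only for Corollary 4.9.

**Lemma 2.4** [20] *Let $\bar X$ be the mean of $N$ independent copies of a centred random vector $X$ in $H$.*

*(a) If $\mathbb E e^{\|X\|/K}\le2$, then $\mathbb P(\|\bar X\|\ge t)\le2\exp\big(-Nt^2/(4K^2+2Kt)\big)$ for $t>0$.*

*(b) For $r\ge2$ there is a constant $C_r$ such that*

$$\mathbb E\|\bar X\|^r\le C_r\big(N^{-r/2}(\mathbb E\|X\|^2)^{r/2}+N^{1-r}\mathbb E\|X\|^r\big).$$

## 3 The method with errors

**Assumption 3.1** The operator $A$ is monotone and $L$-Lipschitz continuous, $B$ is maximal monotone, and $\Omega\neq\emptyset$.

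**Assumption 3.2** The sequences $\{\theta_n\}$ and $\{\tau_n\}$ are deterministic, $0=\theta_1\le\theta_n\le\theta_{n+1}\le1$, and $\tau\le\tau_n\le1$ for some $\tau>0$. With

$$\nu_n=\frac{1-\tau_n}{\tau_n},\qquad \psi_n=\theta_n(1+\theta_n)+\nu_n\theta_n(1-\theta_n),$$

we have

$$\nu_n(1-\theta_n)\ge\psi_{n+1}\qquad(n\ge1). \tag{3.1}$$

**Algorithm 3.3** *Relaxed inertial Tseng method with errors $\xi_n$ and $\zeta_n$.*

**Step 0:** Fix $x_0,x_1\in H$, $\lambda_1>0$ and $\mu\in(0,1)$. Put $n=1$.

**Step 1:** Compute

$$w_n=x_n+\theta_n(x_n-x_{n-1}),\qquad a_n=Aw_n+\xi_n,\qquad y_n=J^B_{\lambda_n}(w_n-\lambda_na_n).$$

**Step 2:** If $y_n\ne w_n$, obtain $b_n=Ay_n+\zeta_n$. If $y_n=w_n$, make no second evaluation and put $b_n=a_n$ and $\zeta_n=0$. Set $z_n=y_n+\lambda_n(a_n-b_n)$ and

$$\lambda_{n+1}=\begin{cases}\min\Big\{\lambda_n,\dfrac{\mu\|w_n-y_n\|}{\|a_n-b_n\|}\Big\},& a_n\ne b_n,\\[2mm] \lambda_n,& a_n=b_n.\end{cases} \tag{3.2}$$

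**Step 3:** Set $x_{n+1}=(1-\tau_n)w_n+\tau_nz_n$, increase $n$ by one and return to Step 1.

The errors are random vectors. We are given a filtration $\{\mathcal F_n\}$ for which $\xi_n$ is $\mathcal F_n$-measurable and $\zeta_n$ is $\mathcal F_{n+1}$-measurable. Thus $\mathcal F_n$ describes what is known just before the second evaluation of iteration $n$, and $x_n,w_n,y_n,\lambda_n$ are $\mathcal F_n$-measurable.

**Assumption 3.4** The errors satisfy:

(a) $\sup_n\|\xi_n\|/(1+\|w_n\|)<\infty$ a.s.;

(b) $\zeta_n=(1+\|y_n\|)(\zeta_n'+\zeta_n'')$, where $\{\zeta_n'\}$ is as in Lemma 2.3 and $\sum\|\zeta_n''\|<\infty$ a.s.

**Remark 3.5**

(1) Each of the three inertial conditions in [16, Assumption 3.2] implies (3.1); see [16, (4.25)]. Hence all parameters allowed in [16, Theorem 4.2] are allowed here. So is the choice $\theta_n\equiv0$, $\tau_n\equiv1$.

(2) Since $\psi_{n+1}\ge\theta_n$, condition (3.1) gives $\theta_n\le1-\tau_n\le1-\tau$.

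(3) The method of [16] stops when $y_n=w_n$. With errors, this equality no longer certifies a solution, so we reuse $a_n$ and continue. This is the only change to the method. It also ensures that every $\lambda_n$ is positive.

(4) Assumption 3.4 does not require the errors to decay. The first error may be biased, and both errors may grow linearly with the point of evaluation.

## 4 Convergence analysis

We use the notation

$$v_n=x_n-x_{n-1},\qquad u_n=w_n-y_n,\qquad m_n=\frac{u_n}{\lambda_n}-a_n+Ay_n.$$

The vector $m_n$ is $\mathcal F_n$-measurable, and the definition of $y_n$ gives $m_n\in My_n$. Moreover,

$$\|m_n\|\le(1+\lambda_nL)\frac{\|u_n\|}{\lambda_n}+\|\xi_n\|, \tag{4.1}$$

and

$$w_n-z_n=\lambda_n(m_n+\zeta_n)\qquad\text{if } u_n\ne0. \tag{4.2}$$

The first lemma concerns only inertia and relaxation, and it holds for arbitrary points $z_n$. The energy $\Psi_n$ and inequality (4.3) are essentially those of [10, 16]. Weights like $\kappa_n$ are used in [2].

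**Lemma 4.1** *Let Assumption 3.2 hold and let $p\in H$. Put $h_n=\|x_n-p\|^2$ and $\Psi_n=h_n-\theta_nh_{n-1}+\psi_n\|v_n\|^2$. Then*

$$\Psi_{n+1}\le\Psi_n+\tau_n\big(\|z_n-p\|^2-\|w_n-p\|^2\big), \tag{4.3}$$

$$\max\{\|x_n-p\|^2,\|w_n-p\|^2\}\le2\Psi_n/\tau. \tag{4.4}$$

*Put also $\kappa_n=\sum_{j\ge n}\theta_n\cdots\theta_j$ and $\hat x_n=x_n+\kappa_nv_n$. Then $1+\kappa_n\le1/\tau$ and*

$$\hat x_{n+1}=\hat x_n-(1+\kappa_{n+1})\tau_n(w_n-z_n). \tag{4.5}$$

*Proof* By (2.1),

$$h_{n+1}=(1-\tau_n)\|w_n-p\|^2+\tau_n\|z_n-p\|^2-\nu_n\|v_{n+1}-\theta_nv_n\|^2,$$

$$\|w_n-p\|^2=(1+\theta_n)h_n-\theta_nh_{n-1}+\theta_n(1+\theta_n)\|v_n\|^2. \tag{4.6}$$

We also have $\|v_{n+1}-\theta_nv_n\|^2\ge(1-\theta_n)(\|v_{n+1}\|^2-\theta_n\|v_n\|^2)$. Hence the right side of (4.3) is at least

$$h_{n+1}-\theta_nh_n+\nu_n(1-\theta_n)\|v_{n+1}\|^2.$$

By (3.1) and $\theta_n\le\theta_{n+1}$, this is at least $\Psi_{n+1}$.

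Next fix $n$ and write $\theta=\theta_n$. For $k\ge n$, condition (3.1) gives $\psi_k\ge\theta(1+\theta)+\theta\psi_{k+1}$. Iterating, we obtain $(1-\theta)\psi_n\ge\theta(1+\theta)$. With $g=(1-\theta)(x_n-p)+\theta v_n$, expansion gives

$$(1-\theta)(h_n-\theta h_{n-1})=\|g\|^2-\theta\|v_n\|^2.$$

Therefore $(1-\theta)\Psi_n\ge\|g\|^2+\theta^2\|v_n\|^2$. Now (4.4) follows from $1-\theta\ge\tau$ and

$$(1-\theta)(x_n-p)=g-\theta v_n,\qquad (1-\theta)(w_n-p)=g-\theta^2v_n.$$

Finally, the bound on $\kappa_n$ follows from Remark 3.5 (2). Identity (4.5) follows from $\kappa_n=\theta_n(1+\kappa_{n+1})$ and $v_{n+1}=\theta_nv_n-\tau_n(w_n-z_n)$. □

In the usual analysis, the variance of the noise enters the energy inequality and has to be assumed summable. The next lemma shows that (3.2) replaces it by a telescoping term. The remaining argument is in the spirit of Robbins and Siegmund [21].

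**Lemma 4.2** *Under Assumptions 3.1, 3.2 and 3.4, the following hold a.s. The sequences $\{x_n\},\{w_n\},\{y_n\},\{\xi_n\},\{\zeta_n\}$ are bounded,*

$$\sum_{n=1}^\infty\big(\|u_n\|^2+\|w_n-z_n\|^2+\|v_n\|^2\big)<\infty, \tag{4.7}$$

*and $\lim_n\|x_n-p\|$ exists for all $p\in\Omega$.*

*Proof* Fix $p\in\Omega$. We proceed in three claims.

**Claim 1:** For every $n$,

$$\begin{aligned}\|z_n-p\|^2-\|w_n-p\|^2\le{}&-(1-\mu^2)\|u_n\|^2+(\lambda_n^2-\lambda_{n+1}^2)\|a_n-b_n\|^2\\&-2\lambda_n\langle\zeta_n,y_n-p\rangle.\end{aligned}$$

If $u_n=0$, both sides vanish. Otherwise, expanding around $y_n$ shows that the left side equals

$$\lambda_n^2\|a_n-b_n\|^2-\|u_n\|^2-2\langle w_n-z_n,y_n-p\rangle.$$

Rule (3.2) gives $\lambda_{n+1}\|a_n-b_n\|\le\mu\|u_n\|$ for all $n$, so

$$\lambda_n^2\|a_n-b_n\|^2\le\mu^2\|u_n\|^2+(\lambda_n^2-\lambda_{n+1}^2)\|a_n-b_n\|^2. \tag{4.8}$$

The claim now follows from (4.2) and $\langle m_n,y_n-p\rangle\ge0$.

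**Claim 2:** Almost surely, $\{\Psi_n\}$ converges and $\sum\|u_n\|^2<\infty$.

Put $V_n=1+\Psi_n\ge1$. Below, $C$ denotes an a.s. finite random number that is independent of $n$ and may change from line to line. Since $p=J^B_{\lambda_n}(p-\lambda_nAp)$,

$$\|y_n-p\|\le(1+\lambda_1L)\|w_n-p\|+\lambda_1\|\xi_n\|.$$

Together with (4.4), Assumption 3.4 and the Lipschitz continuity of $A$, this yields

$$1+\|w_n\|+\|\xi_n\|+\|y_n\|+\|\zeta_n\|+\|a_n-b_n\|\le C\sqrt{V_n}. \tag{4.9}$$

Hence the $\mathcal F_n$-measurable vectors

$$f_n=-2\tau_n\lambda_n(1+\|y_n\|)(y_n-p)/V_n$$

are a.s. bounded. Put $D_n=\langle\zeta_n',f_n\rangle$. From (4.3), Claim 1, (4.9) and $\log t\le t-1$, we get

$$\log V_{n+1}-\log V_n\le\beta_n+D_n-\tau(1-\mu^2)\frac{\|u_n\|^2}{V_n}, \tag{4.10}$$

where $\beta_n=C(\lambda_n^2-\lambda_{n+1}^2+\|\zeta_n''\|)$ is nonnegative and a.s. summable.

Since $\log V_n\ge0$, the partial sums of $\sum D_n$ are a.s. bounded below. By Lemma 2.3 (a), the series converges a.s. The sequence $\log V_n-\sum_{k<n}(\beta_k+D_k)$ is then nonincreasing and bounded below. Thus $V_n$ has a finite limit, and summing (4.10) gives $\sum\|u_n\|^2<\infty$.

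**Claim 3:** The remaining assertions hold.

Boundedness follows from (4.4) and (4.9). By (4.8), the vectors $\lambda_n(a_n-b_n)$ are square summable, and so are the vectors $w_n-z_n=u_n-\lambda_n(a_n-b_n)$. The inequality $\|v_{n+1}\|\le(1-\tau)\|v_n\|+\|w_n-z_n\|$ then gives (4.7).

It follows that $\Psi_n-(1-\theta_n)h_n\to0$. Since $\theta_n$ has a limit below $1$, the sequence $\{h_n\}$ converges. As in [8], we apply this to a countable dense subset of $\Omega$. The triangle inequality then gives convergence for all $p\in\Omega$ outside a single null set. □

We next show that the method cannot stall above the noise level. Define the random numbers

$$\delta=\limsup_{n\to\infty}\|\xi_n\|,\qquad \epsilon=\Lambda(\{\|\zeta_n\|\}),\qquad \eta^*=\delta+\frac{\delta+\epsilon}{\mu}. \tag{4.11}$$

They are a.s. finite by Lemma 4.2.

**Lemma 4.3** *Under Assumptions 3.1, 3.2 and 3.4, $\liminf_n\|m_n\|\le\eta^*$ a.s.*

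*Proof* Consider an outcome for which the conclusions of Lemma 4.2 hold, and suppose that $\|m_n\|\ge\eta>\eta^*$ for all large $n$. Put $\rho_n=\|u_n\|/\lambda_n$. By (4.1), $\liminf\rho_n>0$, so (4.7) gives

$$\sum_{n=1}^\infty\lambda_n^2<\infty. \tag{4.12}$$

In particular $\lambda_n\to0$, and (4.1) now gives $\liminf\rho_n\ge\eta-\delta$. Choose $c>\epsilon$ with $\delta+c<\mu(\eta-\delta)$. For large $n$, rule (3.2) yields

$$\frac{\lambda_n}{\lambda_{n+1}}=\max\Big\{1,\frac{\|a_n-b_n\|}{\mu\rho_n}\Big\}\le\max\Big\{1,\ \frac{\lambda_nL}{\mu}+\frac{\|\xi_n\|+\|\zeta_n\|}{\mu\rho_n}\Big\}.$$

Thus there are $n_0$ and $Q>1$ such that, for $n\ge n_0$, this ratio is at most $Q$, and it equals $1$ whenever $\|\zeta_n\|\le c$. Consequently,

$$\lambda_{n+1}\ge\lambda_{n_0}Q^{-\#\{k\le n:\ \|\zeta_k\|>c\}}\qquad(n\ge n_0).$$

Since $c>\epsilon$, the exponent is $o(\log n)$ along a subsequence. Along that subsequence, $\sum_{k\le n}\lambda_k^2\ge n\lambda_{n+1}^2\to\infty$. This contradicts (4.12). □

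When $\eta^*=0$, Lemma 4.3 puts one weak cluster point in $\Omega$. In infinite dimensions we must control all of them, and (4.7) does not give $m_n\to0$ when $\lambda_n\to0$. We therefore follow the iterates with an exact proximal point sequence, which is restarted whenever the residual is small. Comparison with exact trajectories is a classical device; see [19]. The restarts are what make the comparison errors summable here.

**Lemma 4.4** *Let Assumptions 3.1, 3.2 and 3.4 hold, and let $\eta>0$ be a fixed number. Then $\operatorname{dist}(x_n,\Omega_\eta)\to0$ a.s. on the event $\{\eta^*<\eta\}$.*

*Proof* Put $s_n=(1+\kappa_{n+1})\tau_n\lambda_n$, so that $\tau\lambda_n\le s_n\le\lambda_n/\tau$. Let $I=\{n:\|m_n\|>\eta\}$. Starting from $\bar y_0=x_1$, define

$$\begin{aligned}&\bar y_n=y_n, &&\bar m_n=m_n &&\text{if } n\notin I,\\ &\bar y_n=J^M_{s_n}\bar y_{n-1}, &&\bar m_n=(\bar y_{n-1}-\bar y_n)/s_n &&\text{if } n\in I.\end{aligned}$$

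These vectors are $\mathcal F_n$-measurable, and $\bar m_n\in M\bar y_n$. For $p\in\Omega$ we have $\|\bar y_n-p\|\le\max\{\|\bar y_{n-1}-p\|,\|y_n-p\|\}$. Hence $\{\bar y_n\}$ is a.s. bounded, and so is

$$d_n:=\hat x_n-\bar y_{n-1}.$$

If $n\in I$ and $n\ge2$, monotonicity gives $\langle\bar m_{n-1}-\bar m_n,\bar m_n\rangle\ge0$, so $\|\bar m_n\|\le\|\bar m_{n-1}\|$.

From now on we work on $\{\eta^*<\eta\}$, outside a null set. By Lemma 4.3, infinitely many indices lie outside $I$. From the first of them onwards, $\|\bar m_n\|\le\eta$ and hence $\bar y_n\in\Omega_\eta$. Since $\hat x_n-x_n\to0$, it suffices to prove $d_n\to0$.

**Claim 1:** We have

$$\sum_{n\in I}s_n^2\big(\|m_n\|^2+\|\bar m_n\|^2+\|\zeta_n\|^2\big)<\infty,$$

and the series $\sum_{n\in I}s_n\langle\zeta_n,d_n\rangle$ converges.

Choose $\eta'\in(\delta,\eta)$. For large $n\in I$ we have $\|\xi_n\|\le(\eta'/\eta)\|m_n\|$, so (4.1) gives

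$$0<(1-\eta'/\eta)\lambda_n\|m_n\|\le(1+\lambda_1L)\|u_n\|.$$

In particular, (4.2) applies and gives $\lambda_n\|\zeta_n\|\le\|w_n-z_n\|+\lambda_n\|m_n\|$. Also $\|\bar m_n\|\le\eta<\|m_n\|$. The first assertion therefore follows from (4.7).

For the second, put $f_n=s_n(1+\|y_n\|)\mathbf 1_{\{n\in I\}}d_n$. These vectors are $\mathcal F_n$-measurable and a.s. bounded, and

$$\mathbf 1_{\{n\in I\}}s_n\langle\zeta_n,d_n\rangle=\langle\zeta_n',f_n\rangle+\langle\zeta_n'',f_n\rangle.$$

The left side is square summable and the last term is absolutely summable. Hence $\sum\langle\zeta_n',f_n\rangle^2<\infty$, and Lemma 2.3 (b) proves the claim.

**Claim 2:** $d_n\to0$.

For large $n\in I$, identities (4.2) and (4.5) give

$$d_{n+1}=d_n-s_n(m_n-\bar m_n)-s_n\zeta_n.$$

Moreover, $d_n=(y_n-\bar y_n)+(\hat x_n-y_n)-s_n\bar m_n$ and $\langle m_n-\bar m_n,y_n-\bar y_n\rangle\ge0$. Therefore $\|d_{n+1}\|^2\le\|d_n\|^2+R_n$, where

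$$R_n=2s_n\|m_n-\bar m_n\|\big(\|\hat x_n-y_n\|+s_n\|\bar m_n\|\big)+s_n^2\|m_n-\bar m_n+\zeta_n\|^2-2s_n\langle\zeta_n,d_n\rangle.$$

The vectors $\hat x_n-y_n=(\kappa_n-\theta_n)v_n+u_n$ are square summable by (4.7). Hence Claim 1 shows that $\sum_{n\in I}R_n$ converges.

Let $k=k(n)$ be the largest index not exceeding $n$ that lies outside $I$. Then $k(n)\to\infty$, and for large $n$,

$$\|d_{n+1}\|^2\le\|\hat x_{k+1}-y_k\|^2+\sum_{j=k+1}^nR_j.$$

The first term tends to zero by (4.7), and the second by the Cauchy criterion. □

**Theorem 4.5** *Let $\{x_n\}$ be generated by Algorithm 3.3 under Assumptions 3.1, 3.2 and 3.4, and let $\delta$ and $\epsilon$ be given by (4.11). Then, a.s., $\{x_n\}$ is bounded and*

$$\operatorname{dist}(x_n,\Omega_\eta)\to0\qquad\text{for every }\ \eta>\delta+\frac{\delta+\epsilon}{\mu}.$$

*Almost surely on the event $\{\delta=\epsilon=0\}$, and in particular where $\xi_n\to0$ and $\zeta_n\to0$, the sequence $\{x_n\}$ converges weakly to a point of $\Omega$.*

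*Proof* The first part follows from Lemma 4.2 and from Lemma 4.4 applied to all rational $\eta>0$.

Suppose that $\delta=\epsilon=0$, and let $x^*$ be a weak sequential cluster point of $\{x_n\}$. Take $y\in H$, $m\in My$ and $\eta>0$. There are $\bar y_n$ and $\bar m_n\in M\bar y_n$ with $x_n-\bar y_n\to0$ and $\|\bar m_n\|\le\eta$. Monotonicity gives $\langle m,y-\bar y_n\rangle\ge-\eta\|y-\bar y_n\|$. Passing to the limit along a subsequence, we obtain

$$\langle m,y-x^*\rangle\ge-\eta\sup_n\|y-x_n\|.$$

Let $\eta\to0$. By Lemma 2.2, $x^*\in\Omega$. Lemmas 4.2 and 2.1 finish the proof. □

For deterministic errors, the theorem gives weak convergence whenever $\xi_n\to0$ and $\sum\|\zeta_n\|<\infty$.

We turn to the converse. Let $e_1,e_2$ be the standard basis of $\mathbb R^2$, and let $\sigma_n,\sigma_n'$ denote independent fair random signs. For $\gamma,T>0$, consider the test problem

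$$A(t,t')=\gamma\max\{-1,\min\{t,1\}\}\,e_1,\qquad B=0,\qquad x_0=x_1=Te_1. \tag{4.13}$$

Here $A$ is the Lipschitz continuous gradient of a convex function, $\Omega=\mathbb Re_2$, and $\Omega_\eta\subset(-1,1)\times\mathbb R$ for $\eta<\gamma$.

**Lemma 4.6** *Let Assumption 3.2 hold. Let $\xi_n,\zeta_n$ be random vectors in $\mathbb R^2$ that do not depend on $T$, whose first coordinates are bounded in absolute value by a constant $c_0$, and which satisfy $\gamma e_1+\xi_n\ne0$. Define $\bar\lambda_1=\lambda_1$ and*

$$\bar\lambda_{n+1}=\bar\lambda_n\min\Big\{1,\frac{\mu\|\gamma e_1+\xi_n\|}{\|\xi_n-\zeta_n\|}\Big\},$$

*where the minimum is $1$ if $\xi_n=\zeta_n$. Suppose that $S:=\sum\bar\lambda_n<\infty$ a.s. Then, with probability tending to $1$ as $T\to\infty$, all iterates $x_n$ for problem (4.13) have first coordinate at least $2$.*

*Proof* Run the algorithm with the constant operator $\gamma e_1$ in place of $A$. Its step sizes are $\bar\lambda_n$, and $v_{n+1}=\theta_nv_n-\tau_n\bar\lambda_n(\gamma e_1+\zeta_n)$. Hence

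$$\sum_n|\langle v_n,e_1\rangle|\le(\gamma+c_0)S/\tau.$$

The first coordinates of $x_n,w_n,y_n$ are therefore at least $T-3(\gamma+c_0)S/\tau$. On the event that this number is at least $2$, all evaluations take place where $A=\gamma e_1$, so the two runs coincide. □

**Theorem 4.7** *Fix $\lambda_1>0$, $\mu\in(0,1)$ and parameters satisfying Assumption 3.2. For sequences of numbers $\delta_n,\epsilon_n\ge0$, the following are equivalent.*

*(a) For every separable $H$, every problem satisfying Assumption 3.1, all starting points and all errors with*

$$\|\xi_n\|\le\delta_n,\qquad\|\zeta_n\|\le\epsilon_n,\qquad\mathbb E[\zeta_n\mid\mathcal F_n]=0,$$

*Algorithm 3.3 converges weakly to a solution a.s.*

*(b) $\delta_n\to0$, $\ \sup_n\epsilon_n<\infty$, and*

$$\liminf_{n\to\infty}\frac{\#\{k\le n:\epsilon_k>c\}}{\log n}=0\qquad\text{for every } c>0. \tag{4.14}$$

*If (b) fails, then (a) already fails for a problem of the form (4.13), with errors that are symmetric given the past.*

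*Proof* Suppose that (b) holds. Then Assumption 3.4 holds with $\zeta_n''=0$, and $\delta=\epsilon=0$ in (4.11). Theorem 4.5 gives (a). For the converse, there are three cases.

**Case 1:** $\delta_n\not\to0$. Choose $\gamma>0$ and $n_1<n_2<\cdots$ with $\delta_{n_j}\ge\gamma$. Put

$$t_j=2^{-j}/n_{2j},\qquad\xi_{n_j}=\sigma_j(1-t_j)\gamma e_1,$$

and let all other errors vanish. If $\sigma_j=-1$, iteration $n_j$ multiplies $\bar\lambda_n$ by at most $t_j/(1-t_j)\le2t_j$. For such $j$,

$$\sum_{n_j<n\le n_{2j}}\bar\lambda_n\le2^{1-j}\lambda_1.$$

By the Borel–Cantelli lemma, a.s. for every large $j$ there is $i\in(j,2j]$ with $\sigma_i=-1$. The intervals $(n_j,n_{2j}]$ with $\sigma_j=-1$ therefore cover all large integers. Thus $\sum\bar\lambda_n<\infty$ a.s., and Lemma 4.6 shows that (a) fails.

**Case 2:** (4.14) fails. There are $c,\alpha>0$ with $\#\{k\le n:\epsilon_k>c\}\ge\alpha\log n$ for all large $n$. Take $\gamma=ce^{-2/\alpha}$ and $\xi_n=0$. Let $\zeta_n=c\sigma_ne_2$ if $\epsilon_n>c$, and $\zeta_n=0$ otherwise. Each nonzero error multiplies $\bar\lambda_n$ by at most $e^{-2/\alpha}$. Hence $\bar\lambda_{n+1}\le\lambda_1n^{-2}$ for large $n$, and Lemma 4.6 applies again.

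**Case 3:** $\{\epsilon_n\}$ is unbounded. Take $T=1$ and $\xi_n=0$. Let $\zeta_n=\sigma_ne_2/\lambda_n$ if $\lambda_n\epsilon_n\ge1$, and $\zeta_n=0$ otherwise.

We first choose $\gamma$ so that the second evaluation is always made. Put

$$\rho=1-\tau/2,\qquad\rho'=1-(1-\tau)(1-\rho)/\rho>\rho,$$

and let $\gamma>0$ satisfy $(1-\gamma\lambda_1)\rho'\ge\rho$. Let $t_n$ be the first coordinate of $x_n$. Suppose that $0<\rho t_{n-1}\le t_n\le t_{n-1}\le1$, as is true for $n=1$. Then $\langle w_n,e_1\rangle\in[\rho't_n,t_n]$, so $y_n\ne w_n$, and

$$t_{n+1}=\big(1-\tau_n\gamma\lambda_n(1-\gamma\lambda_n)\big)\langle w_n,e_1\rangle\in[\rho t_n,t_n].$$

By induction, $y_n\ne w_n$ for all $n$.

If only finitely many $\zeta_n$ were nonzero, (3.2) and the Lipschitz continuity of $A$ would give $\inf\lambda_n>0$. Then $\lambda_n\epsilon_n\ge1$ infinitely often, a contradiction. So $\zeta_n\ne0$ infinitely often. At each such index, $|\langle x_{n+1}-w_n,e_2\rangle|=\tau_n\ge\tau$. Hence $\{x_n\}$ does not converge. □

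The adaptivity of the step sizes is essential for this tolerance.

**Proposition 4.8** *Let Assumption 3.2 hold, and replace (3.2) by any deterministic sequence $\lambda_n>0$. Then there are a problem in $\mathbb R^2$ satisfying Assumption 3.1, starting points, and independent symmetric errors with deterministic norms tending to zero, for which $\{x_n\}$ a.s. does not converge to a solution.*

*Proof* Suppose first that $\sum\lambda_n^2=\infty$. Choose positive $\epsilon_n\to0$ with $\sum\lambda_n^2\epsilon_n^2=\infty$. Take $A=B=0$, $\xi_n=\epsilon_n\sigma_ne_1$ and $\zeta_n=\epsilon_n\sigma_n'e_1$. By (4.5), $\hat x_{n+1}=\hat x_n-s_n\zeta_n$ with deterministic $s_n\ge\tau\lambda_n$. A series with independent random signs diverges a.s. if its coefficients are not square summable. Thus $\{\hat x_n\}$ diverges a.s., and hence so does $\{x_n\}$.

Now suppose that $\sum\lambda_n^2<\infty$. Identify $\mathbb R^2$ with $\mathbb C$. Take no errors, $A=0$, $Bx=i\omega x$ with $\omega>0$, and $x_0=x_1=1$. The only solution is $p=0$. Since $z_n=w_n/(1+i\omega\lambda_n)$, Lemma 4.1 gives $\|w_n\|^2\le2\Psi_1/\tau=2/\tau$. By (4.6),

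$$h_{n+1}\ge(1-\omega^2\lambda_n^2)\|w_n\|^2\ge h_n+\theta_n(h_n-h_{n-1})-2\omega^2\lambda_n^2/\tau.$$

Using $\theta_n\le1-\tau$, we obtain

$$\sum_n(h_n-h_{n+1})_+\le2\omega^2\tau^{-2}\sum_n\lambda_n^2.$$

For small $\omega$ the right side is below $1/2$, and then $h_n\ge1/2$ for all $n$. □

Finally we consider sampling. Suppose that $Ax=\mathbb EF(x,\omega)$ for a jointly measurable $F$. Let $a_n$ and $b_n$ be averages of $F(w_n,\cdot)$ and $F(y_n,\cdot)$ over two fresh independent batches, each of deterministic size $N_n$. Put

$$X(x)=\frac{F(x,\omega)-Ax}{1+\|x\|}.$$

**Corollary 4.9** *Under Assumptions 3.1 and 3.2, the sampled method converges weakly to a solution a.s. in each of the following cases:*

*(a) $\sup_x\mathbb Ee^{\|X(x)\|/K}\le2$ for some $K>0$, and $N_n/\log n\to\infty$;*

*(b) $\sup_x\mathbb E\|X(x)\|^q<\infty$ for some $q>1$, and $\sum N_n^{1-q}<\infty$.*

*Proof* Bars denote means of $N$ independent copies. For $c>0$, put $\phi_c(N)=\sup_x\mathbb E(\|\bar X(x)\|-c)_+$. We first show that

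$$\sum_n\phi_c(N_n)<\infty\qquad\text{for every } c>0. \tag{4.15}$$

In case (a), integrating Lemma 2.4 (a) over $t\ge c$ gives $\phi_c(N)=O(e^{-c'N})$ for some $c'>0$. This implies (4.15).

In case (b), let $Y$ be $X\mathbf 1_{\{\|X\|\le N\}}$ minus its expectation, and put $Z=X-Y$ and $r=\max\{2,2q-2\}\ge q$. Uniformly in $x$,

$$\mathbb E\|Z\|=O(N^{1-q}),\qquad\mathbb E\|Y\|^r=O(N^{r-q}).$$

It follows that $\mathbb E\|\bar Y\|^r=O(N^{1-q})$. For $q\le2$ this is the formula for the variance of a mean, and for $q>2$ it is Lemma 2.4 (b). Since $(\|\bar X\|-c)_+\le\|\bar Z\|+c^{1-r}\|\bar Y\|^r$, we again obtain (4.15).

Put $\hat\xi_n=\xi_n/(1+\|w_n\|)$ and $\hat\zeta_n=\zeta_n/(1+\|y_n\|)$. By (4.15), both tend to zero a.s. Let $P$ be the projection onto the unit ball, and set

$$\zeta_n'=P\hat\zeta_n-\mathbb E[P\hat\zeta_n\mid\mathcal F_n],\qquad\zeta_n''=\hat\zeta_n-\zeta_n'.$$

Then $\|\zeta_n'\|\le2$. Since $\mathbb E[\hat\zeta_n\mid\mathcal F_n]=0$, we also have $\mathbb E\|\zeta_n''\|\le2\phi_1(N_n)$. Thus Assumption 3.4 holds. By Lemma 4.2, $\{w_n\}$ and $\{y_n\}$ are a.s. bounded, so $\xi_n\to0$ and $\zeta_n\to0$ a.s. Theorem 4.5 applies. □

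For $q=2$, part (b) recovers condition (1.4) without knowledge of $L$. For $q>2$ it allows sublinear batch sizes, and for $q<2$ it allows infinite variance.

## 5 Examples

The parameters in these examples are arbitrary, subject to Assumption 3.2.

**Example 5.1** *The level in Theorem 4.5 cannot be lowered.* Let $\delta,\epsilon\ge0$ be numbers with $\delta+\epsilon>0$, and let $\delta<\gamma<\delta+(\delta+\epsilon)/\mu$. In (4.13), take $\xi_n=\delta\sigma_ne_1$ and $\zeta_n=\epsilon\sigma_n'e_1$. Whenever $(\sigma_n,\sigma_n')=(-1,1)$, the number $\bar\lambda_n$ is multiplied by $\mu(\gamma-\delta)/(\delta+\epsilon)<1$. Hence $\mathbb E\bar\lambda_n$ decays geometrically. By Lemma 4.6, for large $T$ and with probability close to $1$, we have $\operatorname{dist}(x_n,\Omega_\eta)\ge1$ for all $n$ and all $\eta<\gamma$.

**Example 5.2** *The batch scales in Corollary 4.9 are sharp.* In (4.13), let $F(x,\omega)=Ax+W(\omega)e_2$, where $W$ is a symmetric real random variable. Let $\bar W_n$ and $\bar W_n'$ be the two batch means. On the independent events

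$$E_n=\{\bar W_n\le0,\ \bar W_n'\ge\gamma\},$$

we have $\|\gamma e_1+\xi_n\|\le\gamma+|\bar W_n|\le\|\xi_n-\zeta_n\|$, so $\bar\lambda_{n+1}\le\mu\bar\lambda_n$. Therefore

$$\mathbb E\bar\lambda_{n+1}\le\lambda_1\exp\Big(-\frac{1-\mu}2\sum_{k\le n}\mathbb P(\bar W_k\ge\gamma)\Big).$$

By Lemma 4.6, convergence to a solution fails with high probability for large $T$ if $\mathbb P(\bar W_n\ge\gamma)\ge cn^{-\beta}$ for some $c>0$ and $\beta<1$. This happens in both of the following situations.

(a) Let $N_n\le K\log(n+1)$. Take $W$ standard normal and $\gamma^2=1/(2K)$. Then $\mathbb P(\bar W_n\ge\gamma)\ge ce^{-\gamma^2N_n}\ge c(n+1)^{-1/2}$.

(b) Let $N_n=O(n^\alpha)$ with $0\le\alpha<1/(q-1)$. Choose $q'>q$ with $\alpha(q'-1)<1$. Take $\gamma=1$ and $\mathbb P(|W|\ge t)=t^{-q'}$ for $t\ge1$, so that $\mathbb E|W|^q<\infty$. Lévy's inequality for symmetric summands gives

$$\mathbb P(\bar W_n\ge1)\ge\tfrac14\,\mathbb P\Big(\max_{i\le N_n}|W_i|\ge N_n\Big)\ge\tfrac18N_n^{1-q'}.$$

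**Example 5.3** *The second error must be centred given the first.* Let $A=B=0$ and $\xi_n=\zeta_n$. Then $a_n=b_n$, so (3.2) detects nothing and $\lambda_n\equiv\lambda_1$. By (4.5), $\hat x_{n+1}=\hat x_n-s_n\zeta_n$ with deterministic $s_n\ge\tau\lambda_1$. For $\zeta_n=\epsilon_ne_1$, the iterates diverge if $\sum\epsilon_n=\infty$. For $\zeta_n=\sigma_n\epsilon_ne_1$, they diverge a.s. if $\sum\epsilon_n^2=\infty$, although each error has mean zero.

**Example 5.4** *Additive errors in the resolvent cannot be allowed as well, however fast they decay.* Let $\{\epsilon_n\}$ be any positive sequence, and take $\gamma=\epsilon_1/\lambda_1$ in (4.13). Let $\xi_n=0$ and $\zeta_n=\epsilon_n\sigma_ne_2$. Replace the exact value of $y_n$ by

$$y_n=w_n-t_ne_1,\qquad t_n=\min\{\gamma\lambda_n,\ 2^{-n},\ \epsilon_n\epsilon_{n+1}/\gamma\}.$$

As long as all evaluations take place where $A=\gamma e_1$, rule (3.2) gives $\gamma\lambda_{n+1}\le\gamma t_n/\epsilon_n\le\epsilon_{n+1}$. The error in $y_n$ therefore has norm $\gamma\lambda_n-t_n\le\epsilon_n$. The first coordinate of $w_n-z_n$ is $t_n$, and $\sum t_n\le1$. As in Lemma 4.6, for large $T$ the iterates never leave the half-plane $t\ge2$, so they stay away from $\Omega$. In this respect the self-adaptive method is less robust than the method with known $L$ in [7].

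## 6 Conclusion

We have determined which error bounds guarantee almost sure weak convergence of the self-adaptive relaxed inertial Tseng method, under Assumptions 3.1 and 3.2, when the resolvent is exact and the second error is conditionally centred. The step sizes may tend to zero. However, the rule that reduces them also absorbs the variance of the noise, so no summability is needed. The method fails to be reliable only if the first error bounds do not vanish, or if the second error bounds are unbounded or exceed some fixed level at least logarithmically often. Our results are asymptotic, and we make no claim about rates or sample complexity. Rates under regularity assumptions on the distribution of the noise remain to be studied.
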